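# Sharing oracle calls between exercise dates in quantum least squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical least squares Monte Carlo (LSM) algorithm for optimal stopping uses one set of sampled paths for all $T$ exercise dates, while its quantum versions pay for new oracle calls at every date. In this work we ask whether the quantum calls can be shared too. We assume payoffs in $[0,1]$ and a bounded, well-conditioned basis, with parameter $\kappa$, that approximates the entropy-regularized continuation values sufficiently well in the uniform norm. Under these assumptions, we find the optimal value and a stopping time to accuracy $\epsilon$ with $\widetilde O(\kappa^{5/2}/\epsilon)$ calls to the oracle that prepares the paths in superposition. The dependence on $T$ is polylogarithmic. For piecewise constant bases the bound improves to $\widetilde O(\kappa/\epsilon)$, which we show is optimal for finding a stopping time, up to logarithms. We apply the algorithm to independent and regime-switching processes, and to Lipschitz and smooth chains with well-spread marginals.

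## 1 Introduction

An optimal stopping problem asks when to accept a random reward that changes over time. For a simple example, suppose that the owner of a house receives one offer a day for $T$ days, and that a rejected offer never returns. The owner should accept as soon as the offer exceeds the expected gain from waiting. That gain depends on all later decisions, so it is normally computed backwards, one day at a time.

In finance, the same problem determines the price of an American option. The standard numerical tool is the least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz [1] and Tsitsiklis and Van Roy [2], which estimates the gain from waiting by one regression per exercise date. Since the dates discretize continuous time, $T$ is typically large and grows with the required accuracy.

A quantum computer estimates a bounded expectation to accuracy $\epsilon$ with about $1/\epsilon$ oracle calls, instead of $1/\epsilon^2$ samples [3]. Doriguello, Luongo, Bao, Rebentrost and Santha [4] carried this speedup over to LSM. In comparing the two algorithms they pointed out an asymmetry. A classical path is stored and serves all $T$ regressions, but the quantum calls spent on one regression are unavailable to the next. Even a cost of $T/\epsilon$ calls exceeds $1/\epsilon^2$ once $T>1/\epsilon$. In this work we ask whether this asymmetry is unavoidable: *must a quantum algorithm pay separately for each exercise date?*

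### 1.1 Problem statement and past results

Let $(X_t)_{t=0}^T$ be a finite-state Markov chain with a fixed starting point, and let $Z_t=z_t(X_t)\in[0,1]$ be the payoffs. As in [4], the chain is given by a *path oracle*
$$U|\mathbf 0\rangle=\sum_{x}\sqrt{\Pr[(X_1,\dots,X_T)=x]}\,|x\rangle .$$
We have no oracle for restarting the chain from a chosen state. Let $\mathcal U_0=\sup_\tau\mathbb E[Z_\tau]$, where $\tau$ ranges over stopping times.

**Problem 1.** Given $\epsilon>0$, find a number $\widetilde{\mathcal U}_0$ and a stopping time $\widetilde\tau$ such that, with high probability, $|\widetilde{\mathcal U}_0-\mathcal U_0|\le\epsilon$ and $\mathbb E[Z_{\widetilde\tau}]\ge\mathcal U_0-\epsilon$.

We measure complexity by the number of calls to $U$ and $U^\dagger$.

#### 1.1.1 Least squares Monte Carlo algorithms

LSM approximates the gains from waiting, called *continuation values*, by combinations of $m$ basis functions. Its error was analyzed by Egloff [5] and Zanger [6], among others. Egloff also introduced regressions that look ahead over a window of dates, which we shall use.

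Ignoring conditioning parameters, the quantum algorithm of [4] makes $\widetilde O(5^TTm^4/\epsilon)$ calls. Its error is $\epsilon$ plus $5^T$ times the $L^2$ approximation error of the basis. If the approximation error is instead measured against the computed stopping times, the count is $\widetilde O(T^2m^4/\epsilon)$. Miyamoto [7] replaces regression by Chebyshev interpolation, and also runs separate estimations at each date.

#### 1.1.2 Other algorithms for optimal stopping

With a simulator that can be restarted, no basis is needed. Chen and Goldberg [8] obtain a classical cost polynomial in $T$ at fixed accuracy. Sun, Wang and Blanchet [9] obtain a quantum cost $O(\epsilon^{-1}\log^{3T+1}(1/\epsilon))$ at fixed $T$. Quantum algorithms for finite-horizon Markov decision processes [10, 11] proceed stage by stage and have cost polynomial in the horizon.

For independent payoffs, Jin, Kesselheim, Lu and Singla [12] showed that $O(1/\epsilon^2)$ classical paths suffice for every $T$. Even in that case, we know of no earlier quantum algorithm with cost nearly linear in $1/\epsilon$ and polylogarithmic in $T$.

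#### 1.1.3 Regularized policy iteration

Entropy regularization replaces the maximum in a dynamic program by a soft maximum at some temperature. Policy iteration then becomes Newton's method and converges quadratically near the solution [13, 14]. Frikha, Li and Chee [15] study an entropy-regularized policy iteration for Bermudan options. Wang and Zhou [16] tighten a penalization of the stopping problem after each policy evaluation. Van der Laan and Kallus [17] lower the temperature gradually in fitted $Q$-iteration and measure the approximation error along the resulting path. Our outer loop and our approximation hypothesis are of this kind.

### 1.2 Our results

Our bounds involve two parameters of the basis. The first is a conditioning parameter $\kappa$. If the basis functions are uniformly bounded by $L$ and their Gram matrices have least singular value at least $\sigma_{\min}$, we may take $\kappa=mL^2/\sigma_{\min}$. For a *partition basis*, made of indicators of cells, we may take $1/\kappa$ to be the least probability of a cell.

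The second parameter, $\eta$, is the uniform error with which the basis approximates the regularized continuation values, over all temperatures (Definition 6).

**Theorem 1** (Informal version of Theorem 13). *For payoffs in $[0,1]$ and a basis whose span contains the constants, Problem 1 can be solved with*

- *$\widetilde O(\kappa^{5/2}/\epsilon)$ calls for a general basis, if $\epsilon\gtrsim\kappa\eta\log^3T$;*
- *$\widetilde O(\kappa/\epsilon)$ calls for a partition basis, if $\epsilon\gtrsim\eta\log^3T$.*

*Here $\widetilde O$ hides factors polylogarithmic in $T$, $\kappa$ and $1/\epsilon$.*

For bounded $\kappa$ and small enough $\eta$, an American option thus costs as many calls as a European one, up to logarithms.

**Theorem 2** (Informal version of Theorem 14). *Finding an $\epsilon$-optimal stopping time requires $\Omega(\kappa/\epsilon)$ calls, even for a partition basis with $\eta=0$.*

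The algorithm has to overcome three difficulties.

First, backward induction is sequential. We replace it by Newton steps at slowly decreasing temperatures, each of which updates all dates. The error of a step does not grow with $T$, because the stopping probabilities along a path add up to at most one.

Second, a Newton step still involves $T$ regressions. The multivariate estimator of Cornelissen, Hamoudi and Jerbi [18] would need about $\sqrt T/\epsilon$ calls for $T$ quantities of constant variance. We instead regress *residuals* over dyadic windows, arranged as in a Fenwick tree [19]. For the exact solution, these residuals are martingale increments whose variances sum to $O(\log T)$ at low temperature. Total-variance bounds and error halving are familiar from reinforcement learning [20, 21].

Third, we only know the solution to some accuracy $\delta$, which can add $T\delta^2$ to the total variance. The main new step is to clip each residual at $3\delta$. The clipped part is small, so a few classical paths estimate it at all dates. The overflow is bounded *on every path* by the exact martingale increment, so one run of the quantum estimator handles it at all dates.

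In Section 4 we bound $\eta$ and $\kappa$ in several settings. The dimension $d$ and the smoothness $n$ are fixed, and every bound is polylogarithmic in $T$.

| Process | Calls |
|---|---|
| Independent $X_t$ with arbitrary laws | $\widetilde O(1/\epsilon)$ |
| Observed regimes, each of probability at least $1/\kappa$ | $\widetilde O(\kappa/\epsilon)$ |
| Lipschitz payoffs, non-expansive transitions, well-spread marginals | $\widetilde O(\epsilon^{-1-d})$ |
| $C^n$ transitions with $n>2d$, well-conditioned Legendre basis | $\widetilde O(\epsilon^{-1-5d/(n-2d)})$ |

The first three bounds are optimal for Problem 1 up to logarithms. The runtimes in [4] for Lipschitz and $C^n$ continuation values are $\widetilde O((5^T/\epsilon)^{1+4d})$ and $\widetilde O((5^T/\epsilon)^{1+4d/n})$.

Our hypotheses are stronger than those of [4]. We need uniformly bounded basis functions, and $\eta$ is at least their $L^2$ approximation error. Our theorems also count oracle calls rather than gates, although we bound the cost of the accompanying arithmetic.

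## 2 Preliminaries

The variable $X_t$ has law $\rho_t$ and known finite support $E_t\subset\mathbb R^d$. Write $(P_tv)(x)=\mathbb E[v(X_{t+1})\mid X_t=x]$. We identify a function indexed by $t$ with its value at $X_t$. For functions and vectors, $\|\cdot\|_\infty$ denotes the uniform norm. Set
$$J:=\lfloor\log_2T\rfloor+1\ \ge\ \ln(T+1).$$
The notation $\widetilde O$ hides factors polylogarithmic in $T,\kappa,1/\epsilon$ and $1/\beta$, where $\beta$ is the failure probability.

### 2.1 Stochastic optimal stopping problems

The Snell envelope $V_t$ and the continuation values $C_t$ are defined by
$$V_T=z_T,\qquad C_t=P_tV_{t+1},\qquad V_t=\max\{z_t,C_t\}.$$
They satisfy $V_0=\mathcal U_0$. The following standard fact reduces Problem 1 to approximating the $C_t$.

**Lemma 3.** *Suppose $\|f_t-C_t\|_\infty\le\epsilon/2$ for all $t<T$. Let $\widetilde{\mathcal U}_0=\max\{z_0,f_0\}$. Let $\widetilde\tau$ be the first $t<T$ with $z_t\ge f_t-\epsilon/2$, or $T$ if there is none. Then $\widetilde{\mathcal U}_0$ and $\widetilde\tau$ solve Problem 1.*

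*Proof.* The claim on $\widetilde{\mathcal U}_0$ is immediate. For $t<\widetilde\tau$ we have $z_t<C_t$, hence $V_t=C_t$. So $V_{t\wedge\widetilde\tau}$ is a martingale and $\mathbb E[V_{\widetilde\tau}]=\mathcal U_0$. At $t=\widetilde\tau<T$ we have $z_t\ge C_t-\epsilon$. Therefore $Z_{\widetilde\tau}\ge V_{\widetilde\tau}-\epsilon$ always. ∎

**Definition 4** (Regularized Snell envelope). For a temperature $\theta>0$, let $\operatorname{smax}_\theta(z,c)=\theta\ln(e^{z/\theta}+e^{c/\theta})$, and let $\operatorname{smax}_0=\max$. Define
$$V^\theta_T=z_T,\qquad C_t^\theta=P_tV^\theta_{t+1},\qquad V_t^\theta=\operatorname{smax}_\theta(z_t,C_t^\theta).$$

The next lemma is proved in Appendix A.

**Lemma 5.** *For $\theta\ge\theta'\ge0$ and $t<T$:*

1. *$V^\theta_{t+1}-\theta\ln(T-t)$ and $C_t^\theta-\theta\ln(T-t)$ take values in $[0,1]$.*
2. *$0\le C_t^\theta-C_t^{\theta'}\le(\theta-\theta')J$.*
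3. *$\sum_{u=1}^T\mathbb E[(V_u^\theta-C^\theta_{u-1})^2]\le3(1+\theta J)^2$.*

### 2.2 Approximation architectures

For each $t<T$ we are given a vector $\vec e_t$ of at most $m$ functions on $E_t$, whose span $\mathscr H_t$ contains the constants. Let $A_t=\mathbb E[\vec e_t\vec e_t^{\,\top}]$, and let $\Pi_t$ be the orthogonal projection of $L^2(\rho_t)$ onto $\mathscr H_t$.

**Definition 6.** The basis is *$\kappa$-regular* if $A_t\succeq I$ and $\|\vec e_t(x)\|_2^2\le\kappa$ for all $t<T$ and $x\in E_t$. It is a *partition basis* if, in addition, the entries of each $\vec e_t$ are $\sqrt\kappa$ times the indicators of a partition of $E_t$. Its *regularized approximation error* is
$$\eta:=\sup_{\theta>0}\ \max_{t<T}\ \min_{g\in\mathscr H_t}\|C_t^\theta-g\|_\infty .$$

The condition $A_t\succeq I$ is a normalization, obtained by dividing the basis by $\sqrt{\sigma_{\min}}$. Taking traces shows that we may assume $m\le\kappa$.

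To treat both kinds of basis together, put
$$\big(\|\cdot\|_t,\ \Lambda\big):=\begin{cases}\big(\|\cdot\|_\infty,\ 1\big)&\text{for a partition basis,}\\ \big(\|\cdot\|_{L^2(\rho_t)},\ \sqrt\kappa\big)&\text{otherwise,}\end{cases}\qquad\quad Q:=\Lambda J .$$

**Lemma 7.** *For a $\kappa$-regular basis:*

1. *$\|g\|_t\le\|g\|_\infty$ for every $g$, and $\|g\|_\infty\le\Lambda\|g\|_t$ for $g\in\mathscr H_t$.*
2. *$\|\Pi_tg\|_t\le\|g\|_t$. If $u>t$ and $K$ is a random variable in $[0,1]$, then $\|\mathbb E[Kg(X_u)\mid X_t]\|_t\le\|g\|_u$.*
3. *If an empirical average $\widetilde A$ of $\vec e_t\vec e_t^{\,\top}$ satisfies $\widetilde A\succeq A_t/2$, then for every vector $b$,*
$$\|\vec e_t\cdot\widetilde A^{-1}b\|_t\le2\sqrt\kappa\,\min\{\|b\|_\infty,\|A_t^{-1/2}b\|_\infty\}.$$

*Proof.* For the first statement, if $g=a\cdot\vec e_t$ then $|g(x)|\le\sqrt\kappa\|a\|_2\le\sqrt\kappa\|g\|_{L^2(\rho_t)}$. The second follows from orthogonality and Jensen's inequality in the $L^2$ case. For a partition basis, it holds because $\Pi_t$ averages over cells.

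For the third, in the $L^2$ case the left side is $\|A_t^{1/2}\widetilde A^{-1}b\|_2\le2\|A_t^{-1/2}b\|_2\le2\|b\|_2$, and $\|\cdot\|_2\le\sqrt\kappa\|\cdot\|_\infty$ because $m\le\kappa$. For a partition basis both matrices are diagonal. The absolute value on cell $k$ is then at most $2\sqrt\kappa|b_k|/(A_t)_{kk}$, and $(A_t)_{kk}\ge1$. ∎

We write $\widehat{\mathbb E}$ for an average over $N$ independent samples.

**Fact 8** (Matrix Chernoff bound [22, Theorem 1.1] and Bernstein's inequality). *If a random vector $\psi\in\mathbb R^m$ satisfies $\mathbb E[\psi\psi^\top]=I$ and $\|\psi\|_2^2\le\kappa$, then $\widehat{\mathbb E}[\psi\psi^\top]\succeq I/2$ except with probability $me^{-N/(8\kappa)}$. If $|W|\le a$ and $\mathbb E[W^2]\le v$, then*
$$\Pr\big[|(\widehat{\mathbb E}-\mathbb E)[W]|>\gamma\big]\le2\exp\Big(-\frac{N\gamma^2}{2v+4a\gamma/3}\Big).$$

## 3 Quantum algorithm

### 3.1 Computational model

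We use the model of [4]. The algorithm may apply $U$, $U^\dagger$ and their controlled versions, and may evaluate $z_t$ and $\vec e_t$ in superposition. Arithmetic, here including exponentials and logarithms, has negligible rounding error. The number $\kappa$ is known. Measuring $U|\mathbf 0\rangle$ gives a classical path at the cost of one call.

Our only other quantum subroutine is the following.

**Theorem 9** (Multivariate mean estimation [18, Theorem 3.4]). *Let $Y\in\mathbb R^D$ be a function of the path that can be evaluated in superposition, with $\mathbb E[\|Y\|_2^2]\le\sigma^2$. Given $0<\gamma\le\sigma$ and $\beta\in(0,1)$, there is a quantum algorithm $\mathtt{QMean}(Y,\gamma,\beta,\sigma)$ whose output $\widetilde b$ satisfies $\|\widetilde b-\mathbb E[Y]\|_\infty\le\gamma$ with probability at least $1-\beta$. The number of calls to $U,U^\dagger$ and of evaluations of $Y$ is $\sigma/\gamma$ times a factor polylogarithmic in $D$, $\sigma/\gamma$ and $1/\beta$.*

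### 3.2 Clipped residuals on dyadic windows

The *level* of a date $t<T$ is the largest $j$ such that $2^j$ divides $T-t$. Its *parent* is $t':=t+2^j$, and its *window* is $\{t+1,\dots,t'\}$. Thus $T-t'$ is obtained by erasing the lowest nonzero bit of $T-t$. This has three consequences:

- The parent of $t$ is $T$ or has a higher level than $t$.
- Starting from $t$, we reach $T$ in $\operatorname{dep}(t)\le J$ parent steps.
- Windows of equal level are disjoint, so each date lies in at most $J$ windows.

Fix $\delta>0$, the temperature $\theta:=16Q\delta$, and functions $f=(f_t)_{t<T}$. For $1\le u<T$ define
$$v_u:=\operatorname{smax}_\theta(z_u,f_u),\qquad p_u:=\frac1{1+e^{(f_u-z_u)/\theta}},$$
and let $v_T:=z_T$ and $p_T:=1$. We think of $p_u$ as a probability of stopping at date $u$. The corresponding survival probabilities are
$$K_{t,u}:=\prod_{i=t+1}^u(1-p_i),\qquad K_t:=K_{t,t'} .$$
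The *residual* at date $t$ is
$$\xi_t:=\sum_{u=t+1}^{t'}K_{t,u-1}\,(v_u-f_{u-1}).$$

For the analysis only, define the errors $h_t:=C_t^\theta-f_t$, with $h_T:=0$, and the martingale increments
$$M_t:=\sum_{u=t+1}^{t'}K_{t,u-1}\,(V_u^\theta-C^\theta_{u-1}).$$

**Lemma 10.** *If $\|h_t\|_\infty\le\delta$ for all $t$, then on every path*
$$\xi_t=M_t+h_t-K_th_{t'}-B_t,\qquad\text{where }0\le B_t\le\frac{\delta}{8Q}. \tag{1}$$

*Proof.* Fix $1\le u<T$ and a state. Let $\varphi(c)=\operatorname{smax}_\theta(z_u,c)$ and $p(c)=1/(1+e^{(c-z_u)/\theta})$. Then
$$\varphi'=1-p,\qquad0\le\varphi''\le p/\theta,\qquad|(\ln p)'|\le1/\theta .$$
Since $\delta\le\theta$, we have $p(c)\le e\,p_u$ whenever $|c-f_u|\le\delta$. Taylor's theorem gives
$$V_u^\theta-v_u=(1-p_u)h_u+r_u,\qquad0\le r_u\le\frac{2\delta^2}{\theta}\,p_u=\frac{\delta}{8Q}\,p_u .$$
This also holds for $u=T$, with $r_T=0$. Hence
$$v_u-f_{u-1}=(V^\theta_u-C^\theta_{u-1})+h_{u-1}-(1-p_u)h_u-r_u .$$
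Multiply by $K_{t,u-1}$ and sum over the window. The terms in $h$ telescope, which yields (1) with $B_t=\sum_uK_{t,u-1}r_u$. The bound on $B_t$ follows from $\sum_uK_{t,u-1}p_u=1-K_t\le1$. ∎

Now split each residual into a clipped part and an overflow,
$$\bar\xi_t:=\max\{-3\delta,\min\{3\delta,\xi_t\}\},\qquad\zeta_t:=\xi_t-\bar\xi_t .$$
Collect the overflows of all dates into one vector, of dimension at most $mT$:
$$Y:=\big(\zeta_t\,\vec e_t(X_t)\big)_{t=0}^{T-1}. \tag{2}$$

**Lemma 11.** *If $\|h_t\|_\infty\le\delta$ for all $t$, then $\mathbb E[\|Y\|_2^2]\le3\kappa J(1+\theta J)^2$.*

*Proof.* By (1), $|\xi_t-M_t|\le3\delta$. So $|\zeta_t|=\max\{|\xi_t|-3\delta,0\}\le|M_t|$ on every path.

The weight $K_{t,u-1}\in[0,1]$ is determined by $X_0,\dots,X_{u-1}$, and $V_u^\theta-C_{u-1}^\theta$ has mean zero given these variables. The terms of $M_t$ are therefore orthogonal. As each date lies in at most $J$ windows,
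$$\mathbb E[\|Y\|_2^2]\le\kappa\sum_{t<T}\mathbb E[M_t^2]\le\kappa J\sum_{u=1}^T\mathbb E[(V_u^\theta-C_{u-1}^\theta)^2].$$
Lemma 5(3) concludes the proof. ∎

### 3.3 Quantum LSM algorithm with shared calls

Equation (1) says that $h_t$ is close to $\mathbb E[\xi_t+K_th_{t'}\mid X_t]$. Algorithm 1 solves these linear equations by regression.

---

**Algorithm 1.** $\mathtt{Refine}(f,\delta,\beta)$

1. Set $\theta=16Q\delta$, $\gamma=\delta/(16Q\sqrt\kappa)$ and $N=\lceil2\cdot10^4\,\kappa Q^2\ln(6mT/\beta)\rceil$.
2. With $Y$ as in (2), compute $(\widetilde b_t)_{t<T}=\mathtt{QMean}\big(Y,\gamma,\beta/2,\sqrt{3\kappa J}(1+\theta J)\big)$.
3. Set $g_T=0$. For $j=J-1,\dots,0$, sample $N$ new classical paths. With these paths compute, for every date $t$ of level $j$,
$$\widetilde A_t=\widehat{\mathbb E}[\vec e_t\vec e_t^{\,\top}],\qquad g_t=\vec e_t\cdot\widetilde A_t^{-1}\Big(\widetilde b_t+\widehat{\mathbb E}\big[(\bar\xi_t+K_tg_{t'})\,\vec e_t\big]\Big).$$
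Abort if some $\widetilde A_t$ is singular.
4. Output $(f_t+g_t)_{t<T}$.

---

**Lemma 12.** *Suppose that the basis is $\kappa$-regular and $\eta\le\delta/(24Q)$. Suppose also that $f_t\in\mathscr H_t$ and $\|f_t-C_t^\theta\|_\infty\le\delta$ for all $t<T$. Then, with probability at least $1-\beta$, we have $\|f_t+g_t-C_t^\theta\|_\infty\le\delta/2$ for all $t<T$.*

*Proof.* Let $b_t=\mathbb E[\zeta_t\vec e_t]$. By Lemma 11 and Theorem 9, except with probability $\beta/2$ we have $\|\widetilde b_t-b_t\|_\infty\le\gamma$ for all $t$. Assume this from now on.

Choose $\bar h_t\in\mathscr H_t$ with $\|\bar h_t-h_t\|_\infty\le\eta$, and let $\bar h_T=0$. Put
$$\Delta:=2\eta+\frac\delta{8Q}+\frac\delta{4Q}\le\frac{11\delta}{24Q}.$$
We show, in the order in which the dates are processed, that
$$\|g_t-\bar h_t\|_t\le\operatorname{dep}(t)\,\Delta . \tag{3}$$
This suffices, since Lemma 7(1) turns (3) into
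$$\|g_t-h_t\|_\infty\le\eta+Q\Delta\le\delta/2. \tag{4}$$

Inequality (3) is trivial at $T$. Fix $t<T$, condition on everything preceding the paths of its level, and suppose that (3) holds at $t'$.

We start with the regression without sampling error,
$$g_t^*:=\Pi_t\,\mathbb E[\xi_t+K_tg_{t'}\mid X_t].$$
By (1) and $\mathbb E[M_t\mid X_t]=0$,
$$g_t^*-\bar h_t=\Pi_t\Big(h_t-\bar h_t+\mathbb E\big[K_t(g_{t'}-h_{t'})-B_t\mid X_t\big]\Big).$$
Lemma 7 then gives
$$\|g_t^*-\bar h_t\|_t\le\eta+\big(\operatorname{dep}(t')\Delta+\eta\big)+\frac\delta{8Q}=\operatorname{dep}(t)\Delta-\frac\delta{4Q}. \tag{5}$$

We now bound the sampling error. Arguing as in (4), both $\|g_t^*\|_\infty$ and $\|g_{t'}\|_\infty$ are at most $3\delta/2$. Hence
$$w:=\bar\xi_t+K_tg_{t'}-g_t^*\qquad\text{satisfies}\qquad|w|\le6\delta .$$
The normal equations for $g_t^*$ read $b_t+\mathbb E[w\vec e_t]=0$. Since $g_t^*\in\mathscr H_t$, we also have $g_t^*=\vec e_t\cdot\widetilde A_t^{-1}\widehat{\mathbb E}[g_t^*\vec e_t]$ whenever $\widetilde A_t$ is invertible. Together these give
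$$g_t-g_t^*=\vec e_t\cdot\widetilde A_t^{-1}\Big((\widetilde b_t-b_t)+(\widehat{\mathbb E}-\mathbb E)[w\vec e_t]\Big). \tag{6}$$

Let $\psi=A_t^{-1/2}\vec e_t$, so that $\mathbb E[\psi\psi^\top]=I$ and $\|\psi\|_2^2\le\kappa$. Each coordinate of $w\psi$ is bounded by $a=6\delta\sqrt\kappa$ and has second moment at most $v=36\delta^2$. Note that $2v+4a\gamma/3\le73\delta^2$. By Fact 8, the bounds
$$\widetilde A_t\succeq A_t/2,\qquad\|(\widehat{\mathbb E}-\mathbb E)[w\psi]\|_\infty\le\gamma$$
both hold except with probability
$$me^{-N/(8\kappa)}+2me^{-N/(73\cdot256\,\kappa Q^2)}\le\frac\beta{2T}.$$
When they hold, Lemma 7(3) applied to the two terms of (6) gives $\|g_t-g_t^*\|_t\le4\sqrt\kappa\,\gamma=\delta/(4Q)$. With (5), this proves (3) at $t$. A union bound over the $T$ dates completes the proof. ∎

The sample size $N$ does not depend on $\delta$. In particular, the matrices $A_t$ need not be estimated to accuracy $\epsilon$.

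The full algorithm starts at a high temperature, where Lemma 5 supplies an initial guess, and then cools down.

---

**Algorithm 2.** Quantum LSM with shared oracle calls

1. Set $\lambda=1/(34QJ)$ and $n_0=\lceil\lambda^{-1}\ln(1/(\lambda\epsilon))\rceil$.
2. Set $\delta=1$ and $f_t=16Q\ln(T-t)$ for all $t<T$.
3. While $\delta>\lambda\epsilon$: set $f\leftarrow\mathtt{Refine}(f,\delta,\beta/n_0)$, and then $\delta\leftarrow(1-\lambda)\delta$.
4. Output $f$, together with $\widetilde{\mathcal U}_0$ and $\widetilde\tau$ from Lemma 3.

---

**Theorem 13.** *Consider payoffs in $[0,1]$ and a $\kappa$-regular basis whose spans contain the constants. Let $\Lambda=1$ for a partition basis and $\Lambda=\sqrt\kappa$ otherwise. Let $\epsilon,\beta\in(0,1)$, and suppose that*
$$\epsilon\ge816\,\Lambda^2J^3\eta .$$
*With probability at least $1-\beta$, Algorithm 2 outputs functions with $\|f_t-C_t\|_\infty\le\epsilon/2$ for all $t<T$, and so solves Problem 1. It makes $\widetilde O(\Lambda^3\kappa/\epsilon)$ calls to $U$ and $U^\dagger$.*

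*Proof.* We start with the error. The loop runs at most $n_0$ times. We claim that it preserves
$$\|f_t-C_t^{16Q\delta}\|_\infty\le\delta\qquad\text{for all }t<T. \tag{7}$$
This holds initially by Lemma 5(1). In each round,
$$\eta\le\frac{\epsilon}{816Q^2J}=\frac{\lambda\epsilon}{24Q}<\frac{\delta}{24Q},$$
so Lemma 12 reduces the error to $\delta/2$, except with probability $\beta/n_0$. By Lemma 5(2), multiplying the temperature by $1-\lambda$ moves the target by at most $16QJ\lambda\delta=8\delta/17$. The new error is thus at most $33\delta/34\le(1-\lambda)\delta$, which proves (7).

On exit we have $\delta\le\lambda\epsilon$. Lemma 5(2) with $\theta'=0$ gives
$$\|f_t-C_t\|_\infty\le(1+16QJ)\delta\le17QJ\lambda\epsilon=\epsilon/2 .$$

We now count the calls. In a round with parameter $\delta$, the ratio in Theorem 9 is
$$\frac\sigma\gamma=16\sqrt{3J}\,\kappa Q\Big(\frac1\delta+16QJ\Big),$$
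and the classical paths cost $JN=\widetilde O(\kappa Q^2)$ further calls. The values of $1/\delta$ form a geometric sequence with sum at most $1/(\lambda^2\epsilon)$. The total is
$$\widetilde O\Big(\frac{\kappa Q}{\lambda^2\epsilon}+n_0\kappa Q^2\Big)=\widetilde O\Big(\frac{\Lambda^3\kappa}\epsilon\Big).\qquad∎$$

**Remark.** The windows have total length at most $TJ$. One evaluation of $Y$ therefore takes $O(mT)$ payoff and basis queries and $O(T(m+J))$ arithmetic operations. The regressions take $O(T(m^2+J))$ operations per classical path. Apart from the internal gates of $\mathtt{QMean}$, the work per oracle call is thus nearly linear in $T$.

### 3.4 Lower bound

The next bound is of the same type as the one for learning a distribution from a quantum oracle [23]. We give a direct proof by the standard method of placing the hidden input in superposition.

**Theorem 14.** *Let $\kappa\ge1$ be an integer and $0<\epsilon\le1/40$. There is a family of chains with $T=2$, with common payoffs and a common $\kappa$-regular partition basis with $\eta=0$, such that the following holds. Any quantum algorithm that outputs an $\epsilon$-optimal stopping time with probability at least $2/3$ on every member makes at least $\kappa/(1600\epsilon)$ calls.*

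*Proof.* For $s\in\{\pm1\}^\kappa$, let $X_1$ be uniform on $\{1,\dots,\kappa\}$, and let $X_2\in\{0,1\}$ satisfy
$$\Pr[X_2=1\mid X_1=k]=\tfrac12+10\epsilon s_k .$$
Take $Z_0=0$, $Z_1=1/2$ and $Z_2=X_2$. The partition into singletons has $\eta=0$.

Let $\alpha=\frac12\arcsin(20\epsilon)\le16\epsilon$, and let $U_0$ prepare the uniform superposition of all paths. With $\sigma_y$ the Pauli matrix, a path oracle for this chain is
$$U_s=\exp\Big(-i\alpha\sum_ks_kO_k\Big)U_0,\qquad O_k=|k\rangle\langle k|\otimes\sigma_y .$$

From a stopping time, guess $s_k=-1$ if it has stopped by date $1$ when $X_1=k$, and guess $s_k=1$ otherwise. Each wrong guess costs at least $10\epsilon/\kappa$ in expected payoff. An $\epsilon$-optimal stopping time therefore gets at least nine tenths of the signs right. For uniform $s$ and $k$, the algorithm guesses $s_k$ with probability at least $3/5$.

Defer all measurements and let $\phi_s$ be the final state. Write $s^{(k)}$ for $s$ with its $k$-th sign flipped. The probability of a correct guess is at most $\frac12+\frac12\mathbb E_{s,k}\|\phi_s-\phi_{s^{(k)}}\|$. Hence
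$$\mathbb E_{s,k}\|\phi_s-\phi_{s^{(k)}}\|^2\ge1/25 .$$

Now run the algorithm with $s$ held in uniform superposition in an extra register. On this register, let $F_k$ flip $s_k$, let $S_k$ multiply by $s_k$, and put $G=\sum_k(I-F_k)/2$. Initially $\langle G\rangle=0$. At the end,
$$\langle G\rangle=\tfrac14\sum_k\mathbb E_s\|\phi_s-\phi_{s^{(k)}}\|^2\ge\kappa/100 .$$

Gates independent of $s$ commute with $G$. Up to such gates, a call applies $e^{\pm i\alpha H}$ with $H=\sum_kS_k\otimes O_k$, possibly tensored with a control projector. The commutator $[G,H]=-\sum_kF_kS_k\otimes O_k$ is block diagonal in $k$, so its norm is at most $1$. Each call thus changes $\langle G\rangle$ by at most $\alpha$, and at least $\kappa/(100\alpha)$ calls are needed. ∎

Appending dates with zero payoff extends the bound to every $T\ge2$.

**Remark.** The parameter $\kappa$ in Theorem 13 cannot be replaced by the number of basis functions. Encode $k\in\{1,\dots,T-1\}$ above as a date. The chain is in state *wait* before date $k$ and in state *offer*, paying $1/2$, at date $k$. With probability $\frac12+10\epsilon s_k$ it next visits *win*, paying $1$. It spends all remaining dates in state *over*. The states *wait* and *over* pay nothing. Four indicators give $\eta=0$, yet the same proof shows that $\Omega(T/\epsilon)$ calls are needed.

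## 4 Piecewise constant and polynomial bases

We now bound $\eta$ for specific processes, always with payoffs in $[0,1]$. By Lemma 5(1), $C_t^\theta$ is a constant plus $P_tv$ for some $v$ with values in $[0,1]$. Hence
$$\eta\le\max_{t<T}\ \sup_{v:E_{t+1}\to[0,1]}\ \min_{g\in\mathscr H_t}\|P_tv-g\|_\infty . \tag{8}$$

### 4.1 Independent and regime-switching processes

**Corollary 15.** *Suppose that each $E_t$, $t<T$, has a known partition into cells of probability at least $1/\kappa$. Suppose that the law of $X_{t+1}$ given $X_t$ depends only on the cell of $X_t$. Then, for every $\epsilon\in(0,1)$, Problem 1 can be solved with $\widetilde O(\kappa/\epsilon)$ calls. For independent $X_1,\dots,X_T$, $\widetilde O(1/\epsilon)$ calls suffice.*

*Proof.* Every $P_tv$ is constant on cells, so $\eta=0$ by (8). Apply Theorem 13. For independent variables, one cell per date is enough. ∎

### 4.2 Lipschitz processes

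Here $E_t\subset[0,1]^d$, and Lipschitz constants refer to the $\ell_\infty$ distance.

**Corollary 16.** *Fix $d$ and $c\in(0,1]$, and let $\ell=1/\lceil408J^3/\epsilon\rceil$. Suppose that:*

- *every $z_t$ is $1$-Lipschitz;*
- *every $P_t$ maps $1$-Lipschitz functions to $1$-Lipschitz functions;*
- *in the partition of $[0,1]^d$ into cubes of side $\ell$, each cube that meets $E_t$ has $\rho_t$-probability at least $c\,\ell^d$.*

*Then Problem 1 can be solved with $\widetilde O(\epsilon^{-1-d})$ calls. For $\epsilon\le1/40$, this class requires $\Omega(\epsilon^{-1-d})$ calls, already when $T=2$.*

*Proof.* The soft maximum is $1$-Lipschitz for the $\ell_\infty$ distance on its two arguments. By backward induction, every $C_t^\theta$ is $1$-Lipschitz. The cubes therefore give a partition basis with $\eta\le\ell/2$ and $\kappa=1/(c\ell^d)$, to which Theorem 13 applies.

For the lower bound, take the chain of Theorem 14 with $\lfloor1/(20\epsilon)\rfloor^d$ values of $X_1$, placed on a grid of spacing $20\epsilon$. Place the two values of $X_2$ at distance $1$. Transition probabilities differ by at most $20\epsilon$, so $P_1$ preserves $1$-Lipschitz functions. Every state has probability at least $\ell^d$, so all the hypotheses hold. ∎

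### 4.3 Smooth processes

Again let $E_t\subset[0,1]^d$. For $1\le t<T$, take the tensor products of Legendre polynomials of degree less than $q$, orthonormal for the uniform measure on $[0,1]^d$. At $t=0$, take the constant function.

We use Jackson's inequality, as in [4, Section 4]. For fixed $n,d$ and all $q>n$, it states that every $f\in C^n([0,1]^d)$ is within uniform distance $O(q^{-n}\|f\|_{C^n})$ of a polynomial of degree less than $q$.

**Corollary 17.** *Fix $d$, an integer $n>2d$, $C>0$ and $\sigma_{\min}\in(0,1]$. Let $q=\lceil(c_0J^3/\epsilon)^{1/(n-2d)}\rceil$, where $c_0$ is a sufficiently large constant depending only on these four parameters. Suppose that, for $1\le t<T$:*

- *for every $v:E_{t+1}\to[0,1]$, the function $P_tv$ extends to $[0,1]^d$ with $C^n$ norm at most $C$;*
- *the Gram matrix of the Legendre basis under $\rho_t$ has least singular value at least $\sigma_{\min}$.*

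*Then Problem 1 can be solved with $\widetilde O(\epsilon^{-1-5d/(n-2d)})$ calls.*

*Proof.* The normalized Legendre polynomial of degree $k$ is bounded by $\sqrt{2k+1}$, and $\sum_{k<q}(2k+1)=q^2$. After rescaling, the basis is thus $\kappa$-regular with $\kappa=q^{2d}/\sigma_{\min}$. By (8) and Jackson's inequality, $\eta=O(q^{-n})$. So $816\kappa J^3\eta=O(J^3q^{2d-n})$, which is at most $\epsilon$ for large $c_0$. Theorem 13 gives $\widetilde O(q^{5d}/\epsilon)$ calls. ∎

## 5 Conclusions

We showed that calls to a quantum path oracle can be shared between exercise dates. For a well-conditioned basis with small regularized approximation error, the cost is nearly linear in $1/\epsilon$ and polylogarithmic in $T$. The result is asymptotic, and we made no attempt to optimize the constants or the powers of $\log T$.

Several questions remain open. We do not know whether polylogarithmic dependence on $T$ is possible when the basis approximates only the unregularized continuation values. For general bases, there is a gap between the upper bound $\kappa^{5/2}$ and the lower bound $\kappa$. Theorem 14 concerns the stopping time, and the value $\mathcal U_0$ alone may be cheaper as a function of $\kappa$, although it still needs $\Omega(1/\epsilon)$ calls [24]. Finally, the Hermite basis used for Brownian motion in [4] is unbounded, and covering it efficiently seems to require a weighted version of our uniform estimates.

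## A Proof of Lemma 5

The soft maximum is increasing in both arguments. For $z,c\in[0,1]$ and an integer $k\ge1$, it satisfies
$$\operatorname{smax}_\theta(z,c+\theta\ln k)-\theta\ln(k+1)\in[0,1].$$
The first statement follows by backward induction, with $k=T-t$.

For the second statement, note that $\operatorname{smax}_\theta$ is nondecreasing in $\theta$. This gives the lower bound by induction. For the upper bound, let $0<\theta'<\theta$ and $a=\theta'/\theta$. Hölder's inequality gives
$$e^{z/\theta}+k^{1-a}e^{c/\theta}\le(k+1)^{1-a}\big(e^{z/\theta'}+e^{c/\theta'}\big)^{a}.$$
Taking logarithms and multiplying by $\theta$,
$$\operatorname{smax}_\theta\big(z,\,c+(\theta-\theta')\ln k\big)\le\operatorname{smax}_{\theta'}(z,c)+(\theta-\theta')\ln(k+1).$$
Backward induction yields $C_t^\theta-C_t^{\theta'}\le(\theta-\theta')\ln(T-t)\le(\theta-\theta')J$. The case $\theta'=0$ follows by continuity.

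For the third statement, drop the superscript $\theta$ and put $R=1+\theta J$. By the first statement, $0\le C_u\le V_u\le R$ for $1\le u<T$. Since $C_{u-1}=\mathbb E[V_u\mid X_{u-1}]$,
$$\begin{aligned}\sum_{u=1}^T\mathbb E[(V_u-C_{u-1})^2]&=\mathbb E[V_T^2]-C_0^2+\sum_{u=1}^{T-1}\mathbb E[V_u^2-C_u^2]\\&\le R^2+2R\sum_{u=1}^{T-1}\mathbb E[V_u-C_u].\end{aligned}$$
As $\mathbb E[C_u]=\mathbb E[V_{u+1}]$, the last sum telescopes to $\mathbb E[V_1]-\mathbb E[V_T]\le R$. The total is therefore at most $3R^2$. ∎
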